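# Regret Bounds for Finding Nash Equilibria of Scalar-strategy Matérn Games with Unique Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) can find a pure *Nash equilibrium* (NE) of a game with unknown utilities, and existing regret bounds for this task are governed by the maximum information gain $\gamma_T$. One guarantee of Tay et al. (2023) assumes that best responses are unique. We show that this assumption, which involves no margin or curvature, can lower the minimax regret exponent. We consider $n\ge2$ agents with strategies in $[0,1]$, utilities of bounded Matérn-$\nu$ norm with $\nu\ge1/2$, Gaussian noise, and the regret of the reported strategy profiles. For two agents, the minimax regret is $\tilde\Theta(T^{(2\nu+5)/(4\nu+6)})$, which is polynomially below $\sqrt{T\gamma_T}$. For every fixed $n$, it is $\tilde O(T^{(3\nu+1)/(4\nu+1)})$, although the exponent of $\sqrt{T\gamma_T}$ tends to 1 as $n$ grows. We also prove a lower bound for every $n$, with exponent tending to $3/4$. Our bounds do not match for $n\ge3$.

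## 1 INTRODUCTION

When each evaluation of a game is expensive, the cost of finding an equilibrium is the number of samples needed. Tay et al. (2023) have studied this cost for utilities in a *reproducing kernel Hilbert space* (RKHS). Their algorithm UCB-PNE reports profiles with cumulative pure Nash regret $\tilde O(\gamma_T\sqrt T)$. Estimating every utility uniformly (Vakili et al., 2021) improves this to $\tilde O(\sqrt{T\gamma_T})$, which is also the minimax rate of ordinary BO up to logarithms (Ma and Scarlett, 2026). For the Matérn-$\nu$ kernel on $[0,1]^n$, this rate is $T^{(\nu+n)/(2\nu+n)}$, and so it is nearly linear when there are many agents.

Tay et al. (2023, Theorem 2) also single out the games in which best responses and the pure NE are unique. They use this restriction to prove that the sampled profiles incur no regret, without a rate. We ask how far their regret bound can be improved on these games.

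One might expect no gain over $\sqrt{T\gamma_T}$. Uniqueness of the maximizer does not help in ordinary BO, because the standard hard functions already have it. Uniqueness also does not let a learner locate a best response, because distant strategies can be arbitrarily close to a tie. However, it forces the best responses to form a connected graph. A hidden feature that reroutes this graph must be long enough to cross whatever stands in its way, and a long feature costs more RKHS norm than an isolated bump.

For scalar strategies and Matérn smoothness $\nu\ge1/2$, we turn this observation into the following results:

- For two agents, we give an algorithm with regret $\tilde O(T^{(2\nu+5)/(4\nu+6)})$ (Sec. 4).
- For any fixed number of agents, we give an algorithm with regret exponent below $(3\nu+1)/(4\nu+1)$ (Sec. 5). Both algorithms only need every best-response set to be an interval, so they also cover games in which each utility is quasi-concave in its agent's strategy.
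- We construct hard games with unique best responses and a unique pure NE. They show that the two-agent rate is optimal up to logarithms and give a lower bound for every $n$ (Sec. 6).

## 2 RELATED WORK

Al-Dujaili et al. (2018) and Picheny et al. (2019) have proposed BO heuristics for finding NE. After Tay et al. (2023), regret bounds were given by Han et al. (2024) under a Gaussian process prior and by Zhang et al. (2025) with multiple fidelities. These bounds are all expressed through information gain. Lower bounds for ordinary BO are due to Scarlett et al. (2017), Cai and Scarlett (2021), and Ma and Scarlett (2026). We use their change-of-measure argument with a new family of games. Faster optimization rates are known under quantitative growth conditions (Wang et al., 2018), which we do not assume.

Query algorithms for Brouwer fixed points (Hirsch et al., 1989; Chen and Deng, 2008) examine the boundaries of boxes, as our first algorithm does. They require evaluations of the map, which here would be the best response. We also borrow the Hex theorem (Gale, 1979), adaptive piecewise polynomial approximation (Birman and Solomyak, 1967), local polynomial fits for bandits (Liu et al., 2021), and the counting of near-critical cells through polynomials (Yomdin and Comte, 2004). Choosing a random contour to avoid a small set is an averaging device in the spirit of Federer and Fleming (1960).

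## 3 MATÉRN GAMES AND LOCAL POLYNOMIAL FITS

There are $n\ge2$ agents, and the set of pure strategy profiles is $\mathcal X:=[0,1]^n$. Each utility satisfies $\|u_i\|_k\le B$, where $k$ is a Matérn kernel with $\nu\ge1/2$. Let $s:=\nu+n/2$. The RKHS consists of the restrictions to $\mathcal X$ of functions in $H^s(\mathbb R^n)$, with an equivalent norm (Wendland, 2004, Ch. 10). We fix an extension of each $u_i$ with $H^s$ norm $O(B)$.

The learner knows $k$, $B$, and the noise level $\sigma>0$. In iteration $t$, it reports a profile $x_t$ and samples at a profile $\tilde x_t$. It then observes every $u_i(\tilde x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise. Define the best-response value, the *gap*, and the regret by
$$V_i(x_{-i}):=\max_{y\in[0,1]}u_i(y,x_{-i}),\qquad g(x):=\max_i\,[V_i(x_{-i})-u_i(x)],\qquad R_T:=\sum_{t=1}^Tg(x_t).$$

We consider two classes of such games:

- In $\mathcal C$, the set of maximizers of $u_i(\cdot,x_{-i})$ is an interval for all $i$ and $x_{-i}$.
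- In $\mathcal U\subset\mathcal C$, each such set is a single point and the pure NE is unique. These are the assumptions of Tay et al. (2023, Theorem 2), whose other two assumptions hold automatically for this kernel.

Every game in $\mathcal C$ has a pure NE by Kakutani's theorem. So $R_T$ equals the cumulative pure Nash regret of Tay et al. Constants in $O$, $\Omega$, $\lesssim$, and $\asymp$ may depend on $n,k,B,\sigma$. The notation $\tilde O$ also hides powers of logarithms, including $\log(1/\delta)$.

Both algorithms estimate the utilities locally. A *cell* is a closed dyadic subcube of $\mathcal X$. For a cell $Q$ of side $\ell$, let $Q^*$ be the concentric cube of side $7\ell$. Let $\Pi$ be the space of polynomials of degree at most $q:=\lceil s\rceil$ in each variable.

To *fit* $Q$, sample $m$ times at each point of its uniform grid of $(q+1)^n$ points, and let $p_{i,Q}\in\Pi$ interpolate agent $i$'s sample means. A cell is fitted at most once, so we may regard all fits as drawn in advance. Let $e(Q):=\max_i\sup_{Q^*}|p_{i,Q}-u_i|$.

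**Lemma 1** *There is a constant $A\ge1$ with the following property. Given $\eta,\delta\in(0,1/2]$, let $h=2^{-L}$ be the largest dyadic side with $Ah^{2\nu}<\eta^2$. For some $m=O(\eta^{-2}\log(1/(\eta\delta)))$, with probability at least $1-\delta/2$,*
$$\#\{Q\text{ of side }\ell: e(Q)>\lambda\}\le A\ell^{2\nu}/\lambda^2\qquad\text{for all }\ell\ge h,\ \lambda\ge\eta.\tag{1}$$

From now on, all cells have side at least $h\asymp\eta^{1/\nu}$. Write $M_\ell:=A\ell^{2\nu}/\eta^2$, and note that $M_\ell\gtrsim1$. By (1), at most $M_\ell$ cells of side $\ell$ have $e(Q)>\eta$, and no cell of side $h$ does.

Each algorithm maintains a partition of $\mathcal X$ into cells called *leaves*. A leaf is fitted when it is created, and *splitting* replaces it by its $2^n$ children. The next lemma reduces our task to counting fits.

**Lemma 2** *Let $\kappa>0$. Suppose that for all $\eta,\delta\in(0,1/2]$, with probability at least $1-\delta$, a routine returns a profile of gap $\tilde O(\eta)$ after $\tilde O(\eta^{-\kappa})$ fits. Then running it in phases gives $R_T=\tilde O(T^{(1+\kappa)/(2+\kappa)})$ for all $T$, with probability at least $1-\delta$.*

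## 4 TWO AGENTS

Let $n=2$ and $\theta:=1/(2\nu+1)\le1/2$. For a game in $\mathcal C$, the best-response graph
$$\Gamma_i:=\{x\in\mathcal X:u_i(x)=V_i(x_{-i})\}$$
is compact and projects onto $[0,1]$ with connected fibers. It is therefore connected. If a square contains an NE, both graphs must meet the boundary of that square. We use this to replace searches of interiors by searches of boundaries.

### 4.1 Finding Pure NE by Testing Contours

By scaling and the equivalence of norms on $\Pi$, there is $C_1\ge1$ such that
$$\ell\sup_{Q^*}|\partial_ip|\le C_1\sup_{Q^*}|p|\tag{2}$$
for all $p\in\Pi$ and all cells $Q$ of side $\ell$. Set $\zeta:=3C_1L\eta$. A cell $P$ of side $\ell>h$ is called

- *interior* if $P^*\subset\mathcal X$;
- *irregular* if $\sup_Q|p_{i,P}-p_{i,Q}|>2\eta$ for some $i$ and some cell $Q\subset P^*$ of side $\ell/2$;
- *steep for $i$* if $\ell|\partial_ip_{i,P}|\ge3\zeta$ throughout $P^*$;
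- *flat for $i$* if $\ell|\partial_ip_{i,P}|\le5\zeta$ throughout $P^*$;
- *critical* if, for some $i$, it is neither steep nor flat.

Cells of side $h$ are not irregular. To *inspect* a cell, make the $O(1)$ fits that decide whether it is irregular. The set $\mathcal I$ records all irregular cells found so far.

A *contour* of an interior cell $P$ is the boundary of a concentric axis-parallel square. Let $K:=\lceil\log_2(8h^{-2}/\delta)\rceil$ and $r_\ell:=(\ell\eta^2)^\theta/(400A)$. To *fence* $P$, draw $K$ inner contours with half-side uniform in $[\ell/2,\ell]$ and $K$ outer contours with half-side uniform in $[2\ell,3\ell]$, all independently. Then inspect $P$ and every cell with side in $[r_\ell,\ell)$ that meets one of these contours.

Finally, define the estimated best-response value
$$\hat V_i(x_{-i}):=\max\{p_{i,P}(y,x_{-i}):P\text{ is a leaf and }(y,x_{-i})\in P\}.$$

> **Algorithm 1** CONTOUR-PNE
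>
> **Input:** $\eta,\delta$. Start with the single leaf $\mathcal X$ and $\mathcal I=\varnothing$.
>
> 1. Repeat until nothing changes: fence every unfenced interior leaf of side greater than $h$, and split every leaf $P$ of side $\ell>h$ for which (a) $P$ is not interior, (b) $P$ is critical, or (c) $P^*$ meets a cell of $\mathcal I$ of side at most $\ell$.
> 2. Choose a leaf $P$ and $z\in P^*\cap\mathcal X$ with $p_{i,P}(z)\ge\hat V_i(z_{-i})-20\zeta$ for $i=1,2$.
> 3. For $r=1,1/2,\dots,2h$ in this order, inspect every cell of side $r$ that meets an axis-parallel line through $z$. As soon as $\mathcal I$ grows, go to Step 1.
> 4. Return $z$.

The first of the next two lemmas shows that unexplored interiors cannot hide every candidate. The second bounds the amount of refinement.

**Lemma 3** *Fix a game in $\mathcal C$ and fits satisfying (1). With probability at least $1-\delta/2$ over the contours, Step 2 is always feasible.*

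**Lemma 4** *If (1) holds, then $O(\ell^{\theta-1}\eta^{-2\theta})$ cells of side $\ell$ are ever split.*

**Theorem 1** *Let $n=2$ and $\nu\ge1/2$. For every game in $\mathcal C$, with probability at least $1-\delta$, CONTOUR-PNE run in phases incurs*
$$R_T=\tilde O\big(T^{(2\nu+5)/(4\nu+6)}\big).$$

The saving comes from the cutoff $r_\ell$. Irregular cells below this size have small total width, so a random contour misses all of them with probability at least $1/2$. A fence then needs only $\tilde O(\ell/r_\ell)=\tilde O(\ell^{1-\theta}\eta^{-2\theta})$ fits. Multiplying by the count in Lemma 4 gives $\tilde O(\eta^{-4\theta})$ fits at every scale.

## 5 ANY NUMBER OF AGENTS

In higher dimensions the boundary of a cube is expensive to search, so we use curves. For a game in $\mathcal C$, let $\operatorname{sgn}_i(x)$ be $-1$, $0$, or $1$ according to whether $x_i$ lies below, in, or above agent $i$'s best-response interval. Since $\Gamma_i$ is compact, the sets $\{\operatorname{sgn}_i=-1\}$ and $\{\operatorname{sgn}_i=1\}$ are relatively open. So $\operatorname{sgn}_i$ is constant on any curve that avoids $\Gamma_i$, and no such curve joins the faces $\{x_i=0\}$ and $\{x_i=1\}$.

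If the estimated game has no approximate NE, the following form of the Hex theorem produces a curve that appears to do exactly this. Testing it must then expose an estimation error.

**Lemma 5** *Let finitely many compact subsets of $\mathcal X$, each labeled by an agent, cover $\mathcal X$. Then, for some $i$, there is a sequence of sets labeled $i$ in which the first meets $\{x_i=0\}$, the last meets $\{x_i=1\}$, and consecutive sets intersect.*

### 5.1 Finding Pure NE by Testing Paths

To *test* a curve in $\mathcal X$, fit every cell of side $h$ that it meets. The test *fails at a leaf $P$* if $|p_{i,P}(z)-p_{i,Q}(z)|>2\eta$ for some $i$, some cell $Q$ of side $h$, and some $z\in P\cap Q$ on the curve.

For an agent $i$ and an ordered pair of leaves $P,P'$, possibly equal, consider the set
$$\{(x,y):x\in P,\ (y,x_{-i})\in P',\ p_{i,P'}(y,x_{-i})-p_{i,P}(x)\ge7\eta\}\subset\mathbb R^{n+1}.\tag{3}$$
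Its connected components are called *$i$-patches*. A patch receives a fixed base point when it first appears, and it is *live* while $P$ and $P'$ remain leaves. Its *shadow* is its projection onto $x$.

The graph $G_i$ has a vertex for each $i$-patch that has appeared. It also has two *terminals*, whose shadows are the faces $\{x_i=0\}$ and $\{x_i=1\}$. Edges record successful tests and are never deleted.

Let $w\ge h$ be the smallest dyadic side that is at least $\eta^{1/s}$. All leaves will have side at most $w$. By Lemma 6 (App. A.10), any two points of a patch are then joined inside it by a curve of length $O(w)$.

> **Algorithm 2** PATH-PNE
>
> **Input:** $\eta,\delta$. Start with all cells of side $w$ as leaves and with no edges. Repeat:
>
> 1. If some $z\in\mathcal X$ lies in no shadow of a live patch, test the $n$ axis-parallel segments through $z$ that cross $\mathcal X$. If no test fails, return $z$.
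> 2. Otherwise, Lemma 5 gives an agent $i$ and a sequence of live $i$-patches leading from one terminal to the other. Choose two consecutive members, terminals included, that lie in different components of $G_i$. Choose a point $z$ in both shadows. In each chosen patch, join the base point to a point above $z$ by a curve of length $O(w)$. Test its images under $(x,y)\mapsto x$ and $(x,y)\mapsto(y,x_{-i})$. If no test fails, join the two members by an edge.
> 3. If a test failed at a leaf, split that leaf.

**Theorem 2** *Let $n\ge2$, $\nu\ge1/2$, and $\bar\kappa:=\frac{2n}{2\nu+n}+\frac1\nu$. For every game in $\mathcal C$, with probability at least $1-\delta$, PATH-PNE run in phases incurs*
$$R_T=\tilde O\big(T^{(1+\bar\kappa)/(2+\bar\kappa)}\big),\qquad\text{where}\quad\frac{1+\bar\kappa}{2+\bar\kappa}<\frac{3\nu+1}{4\nu+1}.$$

The rate $\sqrt{T\gamma_T}$ corresponds to $\kappa=n/\nu$ in Lemma 2. So Theorem 2 improves on it polynomially whenever $\nu<n(n-1)/2$. This includes $\nu\in\{1/2,3/2,5/2\}$ for every $n\ge3$.

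## 6 LOWER BOUND AND DISCUSSION

**Theorem 3** *Let $n\ge2$, $\nu\ge1/2$, and $\underline\kappa:=\frac{2n}{2\nu+n-1}$. For all sufficiently large $T$ and every algorithm, some game in $\mathcal U$ has*
$$\mathbb E[R_T]=\Omega\big(T^{(1+\underline\kappa)/(2+\underline\kappa)}\big).$$

In the hard games, agents $2,\dots,n$ are nearly satisfied only inside a thin tube that winds through the cube. Agent 1 is penalized throughout the tube, except on one hidden cross-section. Its best-response graph crosses the tube only there, and the learner must search the length of the tube to find the crossing.

For $n=2$, the exponent equals $(2\nu+5)/(4\nu+6)$. Taking $\delta=1/T$ in Theorem 1 therefore determines the minimax expected regret, up to logarithms, on every class between $\mathcal U$ and $\mathcal C$.

The gain over $\sqrt{T\gamma_T}$ comes from the condition on best responses. For comparison, a routine adaptation of Scarlett et al. (2017) shows that uniqueness of the NE alone gives no gain.

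**Proposition 1** *Let $n\ge2$ and $\nu\ge1/2$. For all sufficiently large $T$ and every algorithm, some game with $\|u_i\|_k\le B$ and a unique pure NE has $\mathbb E[R_T]=\Omega(T^{(\nu+n)/(2\nu+n)})$.*

Table 1: Exponents of $T$ in regret bounds on $\mathcal U$. An entry of 1 means that the bound is trivial.

| $n$ | $\nu$ | UCB-PNE bound | $\sqrt{T\gamma_T}$ | Our upper bound | Our lower bound |
|---|---|---|---|---|---|
| 2 | 1/2 | 1 | 5/6 | 3/4 | 3/4 |
| 2 | 3/2 | 9/10 | 7/10 | 2/3 | 2/3 |
| 2 | 5/2 | 11/14 | 9/14 | 5/8 | 5/8 |
| 20 | 5/2 | 1 | 9/10 | 3/4 | 8/11 |
| $\to\infty$ | 5/2 | 1 | $\to1$ | $\to17/22$ | $\to3/4$ |

Our routines also give a uniform rate on $\mathcal C$ for the sampled profiles when $T$ is known. Run one routine with $\eta=T^{-1/(3+\kappa)}$ and sample at its output afterwards, where $\kappa=4\theta$ for Algorithm 1 and $\kappa=\bar\kappa$ for Algorithm 2. With probability at least $1-\delta$, the sampled profiles incur regret $\tilde O(\eta^{-2-\kappa}+T\eta)=\tilde O(T^{(2+\kappa)/(3+\kappa)})$. We do not claim that this last rate is optimal.

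## 7 CONCLUSION

For scalar strategies and Matérn utilities with $\nu\ge1/2$, unique best responses keep the minimax regret exponent bounded away from 1 as the number of agents grows. For two agents, we have determined this exponent exactly. Its value for $n\ge3$ and for vector-valued strategies remains open. Our bounds concern samples only, and the constants in the upper bounds grow at least exponentially with $n$. It would also be useful to know whether an acquisition function as simple as UCB-PNE can attain these rates.

# Supplementary Materials

## A PROOFS

All sums over side lengths range over dyadic values.

### A.1 Proof of Lemma 1

On a fixed cube $D$, the Bramble–Hilbert lemma gives $\inf_{p\in\Pi}\|f-p\|_{H^s(D)}\lesssim|f|_{H^s(D)}$ for integer and fractional $s$ (Dupont and Scott, 1980). Here $|\cdot|_{H^s}$ is the top-order Sobolev or Slobodeckij seminorm. Since $s-n/2=\nu>0$, Sobolev embedding and scaling give
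$$E_i(Q):=\inf_{p\in\Pi}\sup_{Q^*}|u_i-p|\lesssim\ell^\nu|u_i|_{H^s(Q^*)}.$$
The cubes $Q^*$ of a given side have bounded overlap. Summing over the cells of side $\ell$ therefore gives $\sum_{Q}\sum_iE_i(Q)^2\lesssim\ell^{2\nu}$.

Let $\Lambda$ be the norm of the interpolation map from grid values to functions on $Q^*$, both with the supremum norm. It does not depend on $Q$. There are $O(h^{-n})$ sample means in total. By Gaussian tail bounds and a union bound, the stated $m$ makes all their errors at most $\eta/(2\Lambda)$ with probability at least $1-\delta/2$. Interpolation reproduces $\Pi$, so on this event
$$e(Q)\le(1+\Lambda)\max_iE_i(Q)+\eta/2.$$
Thus $e(Q)>\lambda\ge\eta$ implies $\max_iE_i(Q)>\lambda/(2+2\Lambda)$. The bound on the sum of squares gives (1), with $A$ independent of $\eta$ and $\delta$. ∎

### A.2 Proof of Lemma 2

In phase $j\ge1$, run the routine with $\eta=2^{-j}$ and failure probability $\delta/(2j^2)$. Give it a fixed budget of $N_j=\tilde O(2^{j(2+\kappa)})$ samples that suffices on its success event, with $N_j\ge2^{j(2+\kappa)}$. Pad the phase to this length. A run that exceeds the budget or cannot perform a step outputs an arbitrary profile.

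During phase $j\ge2$, report the output of phase $j-1$. All phases succeed with probability at least $1-\delta$. If $T$ falls in phase $j_T$, then $2^{(j_T-1)(2+\kappa)}\le T$. Since the gap is bounded,
$$R_T\le O(N_1)+\sum_{j=2}^{j_T}N_j\,\tilde O(2^{-j})=\tilde O\big(T^{(1+\kappa)/(2+\kappa)}\big).\qquad∎$$

### A.3 Proof of Lemma 3

**Two consequences of (1).** If $P$ is irregular, then $e(P)>\eta$ or the cell $Q$ in the definition has $e(Q)>\eta$. Each $Q$ serves at most 49 cells $P$. Hence
$$\text{at most }50M_\ell\text{ cells of side }\ell\text{ are irregular.}\tag{4}$$

Next, suppose that $P$ is not irregular and that $z\in P^*\cap\mathcal X$ lies in no irregular cell smaller than $P$. Follow $P$ by a nested sequence of cells in $P^*$ that contain $z$, halving the side until it equals $h$. Consecutive fits differ by at most $2\eta$ at $z$, and the last fit has error at most $\eta$. So
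$$|p_{i,P}(z)-u_i(z)|\le(2L+1)\eta\le\zeta\qquad(i=1,2).\tag{5}$$

**Accurate contours.** Draw the contours of all interior cells in advance. A contour of a cell of side $\ell$ meets a given cell of side $r$ with probability at most $2r/\ell$. By (4), it meets an irregular cell of side below $r_\ell$ with probability at most
$$\sum_{r<r_\ell}\frac{100M_r\,r}{\ell}\le\frac{200A\,r_\ell^{2\nu+1}}{\ell\eta^2}\le\frac12.$$
There are at most $2h^{-2}$ cells. By the choice of $K$, with probability at least $1-\delta/2$, every interior cell has an inner and an outer contour that meet no such irregular cell. Assume this event and fix these two contours for each cell.

When Step 1 ends, every leaf $P$ of side $\ell>h$ is interior, fenced, and not critical. As rule (c) does not apply, $P$ is not irregular, and no irregular cell with side in $[r_\ell,\ell)$ meets its contours. Hence (5) holds everywhere on its two fixed contours.

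**The estimated values are not too large.** We claim that
$$\hat V_i\le V_i+9\zeta.\tag{6}$$
Let $z$ lie in a leaf $P$. If $P$ has side $h$, then $p_{i,P}(z)\le V_i(z_{-i})+\eta$. Otherwise, the line through $z$ in direction $i$ meets the inner contour on both sides of $z$, within distance $3\ell/2$.

If $P$ is steep for $i$, then $p_{i,P}$ is monotone on this line in $P^*$, so it is at least $p_{i,P}(z)$ at one of the two points. If $P$ is flat for $i$, it is at least $p_{i,P}(z)-7.5\zeta$ at both. In either case, (5) gives $V_i(z_{-i})\ge p_{i,P}(z)-8.5\zeta$, which proves (6).

**A candidate exists.** Let $P$ be a leaf containing an NE $x_*$. If $P$ has side $h$, then $z=x_*$ is feasible by (6). Otherwise, the connected set $\Gamma_i$ contains $x_*$ and a point of $\partial\mathcal X$. It therefore meets the inner contour at some point $a^i$.

The line through $a^i$ in direction $i$ meets the outer contour on both sides, at distance at least $\ell$. If $P$ were steep for $i$, then $p_{i,P}$ would exceed $p_{i,P}(a^i)$ by at least $3\zeta$ at one of these points. By (5), $u_i$ would exceed $u_i(a^i)$ there, contradicting $a^i\in\Gamma_i$. So $P$ is flat for both agents.

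Let $z$ have the first coordinate of $a^2$ and the second coordinate of $a^1$. Then $z\in P^*$, and $z$ differs from $a^i$ only in coordinate $i$, by at most $2\ell$. By flatness, (5), and (6),
$$p_{i,P}(z)\ge p_{i,P}(a^i)-10\zeta\ge V_i(z_{-i})-11\zeta\ge\hat V_i(z_{-i})-20\zeta.\qquad∎$$

### A.4 Proof of Lemma 4

Fix $\ell$ and let $D_\ell:=\ell^{\theta-1}\eta^{-2\theta}$. Since $\ell\ge h\gtrsim\eta^2$, we have $1/\ell\lesssim D_\ell$. Rule (a) applies to $O(1/\ell)$ cells of side $\ell$. By (4), the number to which rule (c) applies is at most a constant times
$$\min\{\ell^{-2},M_\ell\}\le\ell^{-2(1-\theta)}M_\ell^\theta\asymp D_\ell,\tag{7}$$
where we used $2\nu\theta=1-\theta$.

It remains to count critical cells. Call a cell $Q$ of side $\ell'\ge\ell$ *bad* if $e(Q)>\eta\ell'/\ell$. By (1), the number of bad cells of side $\ell'$ is at most
$$b_{\ell'}:=\min\{\ell'^{-2},\ A\ell^2\ell'^{2\nu-2}\eta^{-2}\}.$$
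Those of side $\ell$ are already covered by (7).

Let $P$ have side $\ell$, be neither steep nor flat for $i$, and not be bad. Let $Q$ be its largest ancestor, possibly $P$ itself, such that no cell in the chain from $P$ to $Q$ is bad. Then $Q$ is $\mathcal X$ or a child of a bad cell.

Consider a cell $R$ of side $\ell'$ in this chain and its child $R'$ in the chain. We have $P^*\subset R'^*\subset R^*$, so (2) gives
$$\ell\sup_{P^*}|\partial_i(p_{i,R}-p_{i,R'})|\le\ell\cdot\frac{2C_1}{\ell'}\cdot\frac{3\eta\ell'}{2\ell}=3C_1\eta.$$
Summing over at most $L$ steps yields $\ell|\partial_i(p_{i,P}-p_{i,Q})|\le\zeta$ on $P^*$.

On $P^*$, the function $\ell|\partial_ip_{i,P}|$ takes a value below $3\zeta$ and a value above $5\zeta$. Therefore the polynomial
$$F:=(\ell\,\partial_ip_{i,Q})^2-16\zeta^2$$
takes both signs on $P^*$. In particular, $F$ is not identically zero and has a zero in $P^*$.

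Let $Q$ have side $\ell_Q$, and divide $Q^*$ into squares of side $\ell$. The zero set of $F$ contains $O(1)$ of the grid lines and meets each other grid line in $O(1)$ points. It also has $O(1)$ components in $Q^*$ by Lemma 6. A square that meets it either has a zero on its boundary or contains a whole component. So it meets $O(\ell_Q/\ell)$ squares, and each pair $(Q,i)$ accounts for $O(\ell_Q/\ell)$ cells $P$.

Using $\min\{a,b\}\le a^{1-\theta}b^\theta$, the number of these cells is at most a constant times
$$\frac1\ell+\sum_{\ell'>\ell}\frac{\ell'}\ell\,b_{\ell'}\lesssim\frac1\ell+\ell^{2\theta-1}\eta^{-2\theta}\sum_{\ell'>\ell}\ell'^{-\theta}\lesssim D_\ell.\qquad∎$$

### A.5 Proof of Theorem 1

Assume the events of Lemmas 1 and 3. Each return to Step 1 enlarges $\mathcal I$ and there are finitely many cells, so the algorithm terminates.

**Accuracy.** In the last pass through Step 3, every irregular cell meeting an axis-parallel line through $z$ was already in $\mathcal I$. Rule (c) applies to no leaf. So (5) holds at each point of these lines for every leaf containing that point, and it holds at $z$ for the selected leaf $P$. Hence
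$$V_i(z_{-i})\le\hat V_i(z_{-i})+\zeta\le p_{i,P}(z)+21\zeta\le u_i(z)+22\zeta.$$
Thus $g(z)=\tilde O(\eta)$.

**Cost of Step 1.** By Lemma 4, $O(\ell^{\theta-1}\eta^{-2\theta})$ cells of side $\ell$ are ever leaves. Since $\ell/r_\ell\asymp M_\ell^\theta\gtrsim1$, each costs $O(K\ell/r_\ell)=O(K\ell^{1-\theta}\eta^{-2\theta})$ fits. The total over all sides is $O(KL\eta^{-4\theta})$.

**Cost of Step 3.** A pass that reaches side $r$ is either the last pass or finds a new irregular cell of side at most $r$. By (4), there are $O(M_r)$ such passes. Each inspects $O(1/r)$ cells of side $r$, and fits are reused. So the number of fits caused by inspections at side $r$ is at most a constant times
$$\min\{r^{-2},M_r/r\}\le(r^{-2})^{1-2\theta}(M_r/r)^{2\theta}\asymp\eta^{-4\theta}.$$

Lemma 2 with $\kappa=4\theta=4/(2\nu+1)$ completes the proof. ∎

### A.6 Proof of Lemma 5

Suppose that no such sequence exists. Let $A_i^-$ be the union of the face $\{x_i=0\}$ and all sets labeled $i$ that can be reached from it through intersecting sets labeled $i$. Let $A_i^+$ be the union of $\{x_i=1\}$ and the remaining sets labeled $i$. These two sets are compact and disjoint.

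The continuous function $F_i(x):=\operatorname{dist}(x,A_i^-)-\operatorname{dist}(x,A_i^+)$ is negative on $\{x_i=0\}$ and positive on $\{x_i=1\}$. Apply Brouwer's theorem to the map with coordinates $x_i-F_i(x)$ clipped to $[0,1]$. At a fixed point, every $F_i$ vanishes. Such a point lies in no $A_i^-\cup A_i^+$, which contradicts the covering assumption. ∎

### A.7 Proof of Theorem 2

Assume (1), so that fits of side $h$ have error at most $\eta$. If a test fails at $P$, then $e(P)>\eta$. In particular, $P$ has side greater than $h$ and can be split. If a test does not fail, then $|p_{i,P}-u_i|\le3\eta$ on the part of the curve in $P$, for every leaf $P$ and every $i$.

**Step 2 is feasible.** Assign to each $i$-patch the value $\operatorname{sgn}_i(x)$ at its base point $(x,y)$. Assign $-1$ to the terminal $\{x_i=0\}$ and $+1$ to the other terminal.

When an edge is added, every point $(x,y)$ on the corresponding curves satisfies
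$$u_i(y,x_{-i})-u_i(x)\ge7\eta-6\eta>0.$$
So their projections avoid $\Gamma_i$, and each patch involved has the value $\operatorname{sgn}_i(z)\ne0$. If $z$ lies on a terminal's face, this nonzero sign is the value of that terminal.

Thus edges join equal values, and the two terminals are never connected in $G_i$. Every sequence from one terminal to the other therefore has two consecutive members in different components.

**Accuracy.** Suppose that $z$ is returned. Fix $i$ and $y$, and take leaves $P\ni z$ and $P'\ni(y,z_{-i})$. Since $z$ lies in no shadow of a live patch, $p_{i,P'}(y,z_{-i})-p_{i,P}(z)<7\eta$. Both points lie on a tested segment, so $g(z)\le13\eta$.

**Cost.** The choice of $w$ gives $M_w\asymp w^{-n}\asymp\eta^{-n/s}$. Only cells with $e(P)>\eta$ are split. Hence there are $O(M_w)$ splits, and $O(M_\ell)$ cells of each side $\ell\le w$ are ever leaves.

The set (3) is empty unless the projections of $P$ and $P'$ onto $x_{-i}$ intersect. Given the smaller cell, of side $\ell$, this leaves $O(\sum_{\ell'\ge\ell}1/\ell')=O(1/\ell)$ choices for the other. Each pair has $O(1)$ patches by Lemma 6. The number of patches that ever appear is thus at most a constant times
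$$\sum_{h\le\ell\le w}M_\ell/\ell\le(L+1)M_w/w,$$
where the inequality uses $\nu\ge1/2$.

Every edge merges two components, so $O(LM_w/w)$ rounds add an edge. Each of them costs $O(w/h)$ fits. Every other round splits a leaf or is the last round, and costs $O(1/h)$ fits. The total, including the fits of the leaves, is
$$O(LM_w/h)=\tilde O(\eta^{-n/s-1/\nu})=\tilde O(\eta^{-\bar\kappa}).$$
Lemma 2 gives the regret bound. The bound on its exponent follows from $\bar\kappa<2+1/\nu$. ∎

### A.8 Proof of Theorem 3

Fix smooth functions $\psi,\omega:\mathbb R\to[0,1]$ and smooth nondecreasing functions $\rho,\tau:\mathbb R\to[-1,1]$ such that

- $\psi=1$ on $[-1/2,1/2]$ and $\psi=0$ outside $(-1,1)$;
- $\omega=1$ on $[0.2,0.8]$ and $\omega=0$ outside $(0.1,0.9)$;
- $\rho=-1$ on $(-\infty,0.2]$, $\rho=0$ on $[0.3,0.7]$, and $\rho=1$ on $[0.8,\infty)$;
- $\tau(z)=z/|z|$ for $|z|\ge1$, and $\tau$ vanishes only at $0$.

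**The tube.** Let $w\in(0,0.05]$ be small and set $r:=w^{1+n/(2s-1)}\le w$. Define
$$\phi(z):=\sin^2(\pi z/w),\qquad v_j(x):=x_j-\phi(x_{j-1})\quad(2\le j\le n),\qquad\Psi(x):=\prod_{j=2}^n\psi(20v_j(x)).$$
A *branch* is an interval $[lw,(l+\frac12)w]\subset[0.4,0.6]$ with $l\in\mathbb Z$. The function $\phi$ increases from 0 to 1 on each branch.

**The hidden cross-section.** An index $a=(J_1,\dots,J_{n-1},y)$ consists of $n-1$ branches and a point $y\in5r\mathbb Z\cap[0.4,0.6]$. There are $N\asymp w^{1-n}/r$ indices, and the boxes
$$Z_a:=J_1\times\dots\times J_{n-1}\times[y-2r,y+2r]$$
are disjoint. The function
$$\chi_a(x):=\psi\Big(\frac{x_n-y}{2r}\Big)\prod_{j<n}\mathbb 1_{J_j}(x_j)\,\omega(\phi(x_j))$$
is smooth and supported in $Z_a$.

**A graph that meets the tube only at the cross-section.** For $2\le j<n$, let $\rho_j$ equal $-1$ to the left of $J_j$, $\rho\circ\phi$ on $J_j$, and $1$ to the right of $J_j$. Let $\rho_n(z):=\tau((z-y)/r)$. Every $\rho_j$ is smooth, equals $-1$ on $[0,0.35]$, and equals $1$ on $[0.65,1]$. Put
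$$\Sigma(x_{-1}):=\tau\Big(\sum_{j=2}^n2^{n-j}\rho_j(x_j)\Big).$$

*Claim.* If $|v_j(x)|<1/20$ for all $j\ge3$ and $|\Sigma(x_{-1})|<1$, then $\rho_j(x_j)=0$ for $2\le j<n$, and $|x_n-y|<r$.

To prove this, suppose that $j<n$ is the first index with $\rho_j(x_j)\ne0$. By symmetry, assume that $\rho_j(x_j)>0$. Either $\rho_j(x_j)=1$, or $x_j\in J_j$ and $\phi(x_j)>0.7$. In the second case $x_{j+1}>0.65$, so $\rho_{j+1}(x_{j+1})=1$. Each weight $2^{n-j}$ exceeds the sum of all later weights by 1. So both cases give $\Sigma=1$, a contradiction. It follows that $\Sigma=\tau(\rho_n(x_n))$, and then $|\Sigma|<1$ forces $|x_n-y|<r$. This proves the claim.

Define $b_a(x_{-1})\in J_1$ by
$$\phi(b_a(x_{-1}))=x_2-\Sigma(x_{-1})/20.$$
We have $\Sigma=1$ when $x_2\ge0.65$ and $\Sigma=-1$ when $x_2\le0.35$. So the right side always lies in $[0.05,0.95]$. Hence $b_a$ is well defined and smooth on a neighborhood of $[0,1]^{n-1}$.

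On the graph $x_1=b_a(x_{-1})$, we have $v_2=\Sigma/20$. Suppose that $\Psi>0$ at a point of this graph. Then the claim applies, so $|x_n-y|<r$, and $x_j\in J_j$ with $\phi(x_j)\in(0.2,0.8)$ for $2\le j<n$. Also $x_2\in(0.35,0.65)$, so $\phi(x_1)\in(0.3,0.7)$. Thus $\chi_a=1$ at this point. We conclude that
$$\Psi\,(1-\chi_a)=0\quad\text{on the graph of }b_a.\tag{8}$$

**The games.** For $\Delta,\mu>0$, define
$$u_1^a:=-\Delta\Psi\,(1-\chi_a)-\mu\,(x_1-b_a(x_{-1}))^2,\qquad u_j^a:=-\Delta v_j^2\quad(j\ge2).$$
By (8), $u_1^a\le0$, with equality exactly when $x_1=b_a(x_{-1})$. So agent 1 has a unique best response. Agent $j\ge2$ has the unique best response $\phi(x_{j-1})$.

At a pure NE, all $v_j$ vanish and $x_1=b_a(x_{-1})\in J_1$, so $\Sigma=0$. The claim gives $x_j\in J_j$ for all $j<n$ and $\tau(\rho_n(x_n))=0$, that is, $x_n=y$. The equations $\phi(x_{j-1})=x_j$ then determine $x_{n-1},\dots,x_1$ in turn. So the pure NE, which exists by Brouwer's theorem, is unique.

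Now let $x\notin Z_a$. If some $|v_j(x)|>1/40$, then agent $j$ can gain more than $\Delta/1600$. Otherwise $\Psi(x)=1$ and $\chi_a(x)=0$, so agent 1 can gain at least $\Delta$. Hence the gap is at least $\Delta/1600$ outside $Z_a$.

**The norms.** Suppose that a smooth $f$ has support of volume $V$ and satisfies $|\partial^\alpha f|\lesssim\lambda^{-|\alpha|}$ for $|\alpha|\le q$, where $\lambda\le1$. Then
$$\|f\|_{H^s}\lesssim\|f\|_{L^2}^{1-s/q}\|f\|_{H^q}^{s/q}\lesssim\sqrt V\,\lambda^{-s}.$$
After multiplication by a fixed cutoff equal to 1 on $\mathcal X$, this gives $\|\Psi\|_k\lesssim w^{-s}$ and $\|v_j^2\|_k\lesssim w^{-s}$. By the choice of $r$, it also gives
$$\|\Psi\chi_a\|_k\lesssim(w^{n-1}r)^{1/2}r^{-s}=w^{-s}.$$
Take $\Delta:=cw^s$, with a constant $c$ small enough that the part of each utility proportional to $\Delta$ has norm at most $B/2$. Then take $\mu>0$ so small that, for every $a$, the term proportional to $\mu$ has norm at most $B/2$ and absolute value at most $\Delta/\sqrt N$. All the games now lie in $\mathcal U$.

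**Conclusion.** We have
$$N\asymp w^{-n-n/(2s-1)}\asymp\Delta^{-2n/(2s-1)}=\Delta^{-\underline\kappa}.$$
Apply Lemma 7 with the reference utilities $u_1^0:=-\Delta\Psi$ and $u_j^0:=-\Delta v_j^2$ for $j\ge2$. Its conditions hold for large $T$ if $w$ is chosen so that $\Delta=c'T^{-1/(2+\underline\kappa)}$ with a small constant $c'$. It gives $\mathbb E[R_T]\ge T\Delta/3200$ for some $a$. ∎

### A.9 Proof of Proposition 1

Let $\vartheta:[0,1]\to[0,2\pi]$ be smooth, onto, and zero on $[0,1/2]$. Set $u_1^0=-u_2^0:=\Delta\cos(\vartheta(x_1)-\vartheta(x_2))$ and $u_j^0:=0$ for $j\ge3$. This game has gap at least $\Delta$ everywhere.

Let $\varphi$ be smooth, positive on $(-1,1)$, and zero elsewhere, with the unique maximum $\varphi(0)=1$. Take $N\asymp r^{-n}$ disjoint open cubes $Z_a\subset[0,1/2]^n$ with centers $a$ and half-side $r$. Obtain $u^a$ by adding $3\Delta\prod_j\varphi((x_j-a_j)/r)$ to every utility. By the norm estimate in App. A.8, all norms are at most $B$ when $\Delta$ is small and $r=C\Delta^{1/\nu}$ with a large constant $C$.

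The added term is nonnegative, so the gap remains at least $\Delta$ outside $Z_a$. Inside $Z_a$, each $u_i^0$ is constant, so any agent with $x_j\ne a_j$ gains by moving to $a_j$. The point $a$ maximizes every utility and is therefore the unique pure NE. Lemma 7 with $\Delta=c'T^{-\nu/(2\nu+n)}$ and a small constant $c'$ completes the proof. ∎

### A.10 Other lemmas

**Lemma 6 (Yomdin and Comte, 2004, Ch. 4)** *Let $S$ be the subset of a closed, possibly degenerate box of diameter $R$ that is defined by a polynomial equation or weak inequality. Then $S$ has at most $C$ connected components, and any two points of one component are joined in $S$ by a curve of length at most $CR$. The constant $C$ depends only on the dimension and the degree.*

The last lemma is the usual change-of-measure argument, as in Scarlett et al. (2017).

**Lemma 7** *Let $u^0,u^1,\dots,u^N$ be games with $N\ge4$, and let $Z_1,\dots,Z_N\subset\mathcal X$ be disjoint measurable sets. Suppose that for all $a\ge1$ and all $i$,*
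$$|u_i^a-u_i^0|\le3\Delta\,(\mathbb 1_{Z_a}+N^{-1/2}),$$
*and that $u^a$ has gap at least $c\Delta$ outside $Z_a$. If $T\Delta^2\le\sigma^2N/(144n)$, then every algorithm has $\mathbb E[R_T]\ge cT\Delta/2$ on some $u^a$ with $a\ge1$.*

**Proof** Let $\mathbb P_a$ be the law of the interaction with $u^a$. At every point, the average over $a$ of $(u_i^a-u_i^0)^2$ is at most $36\Delta^2/N$. The chain rule for relative entropy gives
$$\frac1N\sum_{a=1}^N\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le\frac{18nT\Delta^2}{\sigma^2N}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_a$ is at most $1/4$. Since the sets $Z_a$ are disjoint, for every $t\le T$,
$$\frac1N\sum_{a=1}^N\mathbb P_a(x_t\in Z_a)\le\frac1N+\frac14\le\frac12.$$
So the expected gap of $x_t$, averaged over $a$, is at least $c\Delta/2$. Summing over $t$ proves the lemma. ∎
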